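# FedLBW Has a Critical Dimension: The Limits of Loss-Based Weighting in Strongly Convex Federated Learning on Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning on non-IID data is slowed by the noise of client sampling. FedLBW, proposed by Kundroo, Singh and Kim, weights each client model by the inverse of its loss on a server-side proxy dataset. We determine how far this rule can outperform plain averaging, for the last iterate under the best predetermined schedule of small learning rates. We assume smooth losses, bounded iterates, a strongly convex objective, and enough heterogeneity that a sampled group of clients can push the model away from the optimum in any direction.

Suppose that $m$ of $C$ clients participate in each round and that the proxy loss has a unique, nondegenerate zero at the optimum. The answer then changes at the model dimension
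$$D=\frac{4(m-1)}{1-m/C}.$$
In dimension $d<D$, the optimal expected squared error after $T$ rounds is $\Theta(T^{-1-(D-d)/2})$, and the optimal error at a fixed high confidence is $\exp(-\Theta(T^{(D-d)/(D-d+2)}))$. For $d>D$, both are $\Theta(1/T)$, as for plain averaging. At $d=D$, we determine only the exponent of the expected error, which is $T^{-1+o(1)}$. A smooth, strictly positive proxy loss gives no improvement in order. The lower bounds hold on every problem satisfying the assumptions, including for non-monotone schedules tuned to that problem.

## 1. Introduction

Federated learning (FL) trains one model on data that remain with many clients. In each round, a few clients train locally and a server averages the models they return [2]. With non-IID data, the sampled clients disagree even at the optimum. This noise limits plain averaging to a squared error of order $1/T$ on strongly convex problems.

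Kundroo, Singh and Kim [1] proposed FedLBW, in which the server evaluates each returned model on a proxy dataset and weights it by its inverse loss. They report faster convergence and resilience to dropouts, and they suggest studying other weighting functions. Their analysis leaves three matters open. First, their $O(T^{-1/2})$ nonconvex bound is smallest for uniform weights, so it cannot show a gain over uniform averaging. Second, no lower bound limits the possible gain. Third, it is unclear how the gain depends on the proxy, the model dimension and the number of participants.

We answer these questions in the smooth, strongly convex setting, under the boundedness and heterogeneity assumptions of Section 4.2. The algorithm is that of [1], with local epochs and sampling without replacement. We allow its learning rate to follow any predetermined schedule below a problem-dependent constant, and we measure the error of the last iterate.

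Our contributions in this setting are the following.

- **A critical dimension.** For a proxy with a nondegenerate zero at the optimum, FedLBW improves on the exponent of $1/T$ exactly when $d<D$. The threshold does not depend on the Hessians, the noise covariance or the number of local epochs.
- **Acceleration below the threshold.** Explicit decreasing schedules give expected error $O(T^{-1-(D-d)/2})$ and stretched-exponential accuracy with high probability.
- **Matching lower bounds.** For $d\ne D$, no schedule improves the order of our bounds on the expected error or on the failure probability.
- **The effect of dropouts and of the weighting function.** Dropouts replace $m$ by the harmonic mean of the number of surviving clients. Raising the inverse loss to a power $p$ multiplies $D$ by $p$.

Section 2 reviews earlier work. Section 3 formulates the problem and gives the schedules. Section 4 contains the theorem and its proof. Section 5 applies it to the participation settings of [1], and Section 6 concludes.

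## 2. Related Works

Inverse-error weights go back to Bates and Granger [3]. In FL, FedLAW [4] learns aggregation weights on a proxy dataset. MeritFed [5] minimizes a validation loss over the weights in each round, and its guarantees match those of SGD on the clients that share the target distribution. Kuruzov et al. [6] prove matching bounds for weights based on client bias, in a model where the target loss is unobserved. These results do not show that validation-based weights improve the exponent of convergence.

For strongly convex SGD, Nguyen, Nguyen and van Dijk [7] prove a lower bound of order $1/T$ over all diminishing step-size sequences. Jain, Nagaraj and Netrapalli [8] design horizon-dependent schedules that make the last iterate optimal. Both concern unbiased updates, whereas our results depend on the bias that the weights create. Other mechanisms can give linear convergence, including control variates with exact local gradients [9] and feedback control of the step size in randomized search [10]. FedLBW uses neither.

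Several ideas in our analysis have earlier sources. Selection moves a population mean by its covariance times the gradient of log fitness, as in Lande [11]. Mori et al. [12] use a diffusion approximation to derive a logarithmic loss landscape, power-law escape rates and a critical dimension for SGD with loss-proportional noise. Chains with drift of order $1/r$ were studied by Lamperti [13]. Their excursions and stationary tails are analyzed in [14, 15], and we borrow power-law Lyapunov functions and harmonic changes of measure from that literature.

These works do not optimize over sequences of jump scales. In our problem the learning rates can vary arbitrarily, so there is no fixed region in which a diffusion approximation holds. Lemma 4.2 handles this with a potential that depends on the future learning rates. Its averaging step adapts the classical Marcinkiewicz integral estimate [16].

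## 3. FedLBW with a Scheduled Learning Rate

### 3.1 Motivation and Overview

This subsection is informal and is not used in the proofs. Suppose the model is at distance $r$ from the optimum and the learning rate is $\eta\ll r$. In suitable units, sampling noise increases $r^2$ by $d\eta^2$ on average. The inverse-loss weights differ from uniform by order $\eta/r$, which decreases $r^2$ by $D\eta^2$. The two effects have the same order at every distance.

If $d<D$, the weights hold the model at a distance of order $\eta$. The model then approaches the optimum as $\eta$ decreases, unless a random excursion leaves it behind. Halving $\eta$ over $n$ rounds leaves it behind with probability about $n^{-a}$, where $a=(D-d)/2$. With $J$ halvings in $T$ rounds, the total probability is about $J(T/J)^{-a}$. This permits about $T^{a/(1+a)}$ halvings.

### 3.2 Problem Formulation

Client $c\in\{1,\dots,C\}$ has $n_c$ samples and mean loss $F_c:\mathbb R^d\to\mathbb R$. The batch size $B$ divides each $n_c$. The objective is
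$$F(w)=\sum_c\frac{n_c}{N}F_c(w),\qquad N=\sum_c n_c.$$

The nonempty participant sets $S^t$ have a common distribution. Each is independent of the past and uniform given its size. To allow dropouts, we let the size be random and define
$$m=\big(\mathbb E[1/|S^t|]\big)^{-1}.$$

In round $t$, each participant starts from $w^t$ and runs $E$ epochs of mini-batch gradient descent with learning rate $\eta_t$. The batches may be formed and ordered in any way. The client returns $w_c^{t+1}$, and the server uses its proxy loss $\mathcal L$ to set
$$w^{t+1}=\sum_{c\in S^t}\beta_c^t w_c^{t+1},\qquad 
\beta_c^t=\frac{1/\mathcal L(w_c^{t+1})}{\sum_{j\in S^t}1/\mathcal L(w_j^{t+1})}.\tag{1}$$
If some returned models have zero loss, they share all the weight equally.

A *schedule* is a deterministic sequence in $(0,\eta_{\max}]^T$, where $\eta_{\max}$ is a sufficiently small problem-dependent constant. It may depend on $T$ and on the whole problem. With $w^*$ the optimum, we study
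$$\mathcal R_T=\inf_{\text{schedules}}\mathbb E\|w^T-w^*\|^2,\qquad
\mathcal P_T(\lambda)=\inf_{\text{schedules}}\mathbb P\Big(\|w^T-w^*\|^2>\frac{e^{-\lambda}}T\Big).$$

### 3.3 Server-Side Proxy Loss

Let $W$ be a compact convex set containing the iterates and $w^*$. We say that $\mathcal L$ has *order* $k\ge0$ if it is positive and $C^2$ on $W\setminus\{w^*\}$ and, with $\rho=\|w-w^*\|$,
$$\|\nabla\log\mathcal L\|=O(\rho^{-1}),\quad
\|\nabla^2\log\mathcal L\|=O(\rho^{-2}),\quad
\langle w-w^*,\nabla\log\mathcal L\rangle=k+O(\rho).\tag{2}$$
Compactness and Taylor's theorem give three cases.

- A $C^2$ proxy that is positive on $W$ has order $0$. This includes cross-entropy for a smooth model with finite logits.
- A nonnegative $C^3$ proxy that vanishes only at $w^*$, with positive definite Hessian there, has order $2$. We call it *exact*. An example is a full-rank least-squares loss with noiseless labels generated by $w^*$.
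- If $\mathcal L$ has order $k$ and $p>0$, then $\mathcal L^p$ has order $pk$.

In general, we define
$$D=\frac{2k(m-1)}{1-m/C},\qquad a=\frac{D-d}{2}.\tag{3}$$

### 3.4 Learning-Rate Schedules

Let $L,t_*,n_*$ be large constants, chosen in Section 4. For $d\ge D$ we use
$$\eta_t=\frac{L}{t+t_*}\tag{4}$$
throughout. For $d<D$ we use (4) until $T_1=\lfloor T/2\rfloor$, followed by one of
$$\eta_t=\eta_{T_1}(1+2\lambda/T)^{-(t-T_1)},\tag{5}$$
$$\eta_t=\eta_{T_1}\Big(\frac{T-t+n_*}{T-T_1+n_*}\Big)^{a}.\tag{6}$$
Schedule (5) attains the order of $\mathcal P_T(\lambda)$, and schedule (6) attains that of $\mathcal R_T$.

### 3.5 Scope and Limitations

The rates are asymptotic in $T$ for a fixed problem, and their constants may depend on $d$. The lower bounds do not cover learning rates chosen by feedback, or outputs computed from several iterates. Our heterogeneity assumption requires $d<C$, so the theorem does not describe the deep networks tested in [1]. An exact proxy is an idealization that favors FedLBW; Remark 4.1 relaxes it for the upper bounds.

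## 4. Convergence Analysis of FedLBW

### 4.1 Notations for Analysis

- $\xi_c=(En_c/B)\nabla F_c(w^*)$ is the update direction of client $c$ at the optimum.
- $\Gamma$ is the covariance of $|S^t|^{-1}\sum_{c\in S^t}\xi_c$. It is invertible under the assumptions below.
- $x_t=\Gamma^{-1/2}(w^t-w^*)$ and $r_t=\|x_t\|$. Thus $r_t=\Theta(\|w^t-w^*\|)$.
- $V_t=\sum_{i=t}^{T-1}\eta_i^2$, with $V_T=0$.
- $\alpha=\max\{a,0\}$ if $a\ne0$. If $a=0$, then $\alpha$ is any fixed positive number.
- $\gamma=2+2\alpha$.

Within one round we omit $t$, mark next-round values with a prime, and condition on the past. Constants, including those in $O(\cdot)$, may depend on the problem and on $\alpha$. They never depend on $T$, $\lambda$ or the current model. An unnumbered $c$ in an estimate is a positive constant that may change between lines.

### 4.2 Assumptions

**Assumption 1 (Smoothness and bounded iterates).** Each sample loss has a Lipschitz gradient on a compact convex set $W$ containing $w^0$ and $w^*$. Every mini-batch step with a sufficiently small learning rate maps $W$ into itself.

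This holds for a large ball about $w^*$ if the sample losses are smooth and strongly convex.

**Assumption 2 (Curvature).** We have $w^0\ne w^*$ and $\nabla F(w^*)=0$. For some $\mu>0$,
$$\langle\nabla F(w),w-w^*\rangle\ge\mu\|w-w^*\|^2\qquad(w\in W).$$

Strong convexity implies this inequality. Under Assumptions 1 and 2, both $F(w)-F(w^*)$ and $\|\nabla F(w)\|^2$ are $\Theta(\|w-w^*\|^2)$, so our rates also apply to them.

**Assumption 3 (Client heterogeneity).** For every $u\ne0$, with positive probability all $c\in S^t$ satisfy $\langle u,\nabla F_c(w^*)\rangle>0$.

For a fixed group size $m$, this says that every open half-space through the origin contains at least $m$ client gradients. The assumption implies that these gradients span $\mathbb R^d$ and that $m<C$.

**Assumption 4 (Loss-based weights).** The weights are given by (1), and $\mathcal L$ has order $k$.

### 4.3 Key Technical Bounds

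Lemma 4.1 reduces the problem to the distance $r_t$. Lemmas 4.2 and 4.3 give the lower bounds, and Lemmas 4.4 and 4.5 give the upper bounds.

**Lemma 4.1 (One round).** *There are positive constants $G,b,q,\bar r,\mu_0$ and $K_0\ge\max\{1,2G\}$ such that the following hold, with $X=r'-r$.*

*(a) $|X|\le G\eta$.*

*(b) If $r\ge K_0\eta$, then*
$$\mathbb EX=-\frac{(2a+1)\eta^2}{2r}+O\Big(\frac{\eta^3}{r^2}+\eta r\Big),\qquad
\mathbb EX^2=\eta^2+O\Big(\frac{\eta^3}{r}+\eta^2r\Big).$$

*(c) $\mathbb P(r'\ge b\eta)\ge q$. If $r\le\bar r$, then $\mathbb P(r'\ge r+b\eta)\ge q$.*

*(d) $\mathbb E\|w'-w^*\|^2\le(1-2\mu_0\eta)\|w-w^*\|^2+O(\eta^2)$.*

*Proof.* We have $\sum_c\xi_c=0$, and $\Sigma=C^{-1}\sum_c\xi_c\xi_c^\top$ is positive definite. The covariance formula for sampling without replacement gives
$$\Gamma=\frac{C}{C-1}\Big(\frac1m-\frac1C\Big)\Sigma,\qquad
\Sigma-\Gamma=\theta\Gamma,\qquad \theta=\frac{m-1}{1-m/C}.\tag{7}$$

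Each epoch uses every sample once, and all local iterates are within $O(\eta)$ of $w$. In the coordinates $x$, client $c$ therefore returns $x-\eta g_c$, where
$$g_c=\Gamma^{-1/2}\frac{En_c}{B}\nabla F_c(w)+O(\eta)=\Gamma^{-1/2}\xi_c+O(r+\eta).\tag{8}$$
Let $G$ bound $\|g_c\|$. Since aggregation is a convex combination, (a) follows.

For (b), let $\ell$ be $\log\mathcal L$ as a function of $x$, and put $u=x/r$. Let $\bar g$ be the mean of the sampled $g_c$, and let
$$\widehat\Sigma=|S|^{-1}\sum_{c\in S}(g_c-\bar g)(g_c-\bar g)^\top.$$
The segment from $x$ to $x-\eta g_c$ stays at distance at least $r/2$ from the origin. Taylor's theorem and (2) give
$$\beta_c=|S|^{-1}\big(1+\eta\langle\nabla\ell(x),g_c-\bar g\rangle\big)+O(\eta^2/r^2).$$
Hence $\Delta=x'-x$ satisfies
$$\Delta=-\eta\bar g-\eta^2\widehat\Sigma\nabla\ell(x)+O(\eta^3/r^2).\tag{9}$$

By (7) and (8),
$$\mathbb E\bar g=O(r),\qquad \mathbb E\bar g\bar g^\top=I+O(r),\qquad \mathbb E\widehat\Sigma=\theta I+O(r).$$
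Also $\langle u,\nabla\ell\rangle=k/r+O(1)$. Consequently,
$$\mathbb E\langle u,\Delta\rangle=-\frac{\theta k\eta^2}{r}+O\Big(\frac{\eta^3}{r^2}+\eta r\Big),\qquad
\mathbb E\Delta\Delta^\top=\eta^2I+O\Big(\frac{\eta^3}r+\eta^2r\Big).$$
Substitute these into
$$X=\langle u,\Delta\rangle+\frac{\|\Delta\|^2-\langle u,\Delta\rangle^2}{2r}+O(\eta^3/r^2).$$
Since $d-1-2\theta k=-(2a+1)$, this proves (b).

For (c), consider $\max_S\min_{c\in S}\langle-u,\Gamma^{-1/2}\xi_c\rangle$, where $S$ ranges over sets of positive probability. This is continuous in $u$, and it is positive on the unit sphere by Assumption 3. Let $2b$ be its minimum, and let $q$ be the least positive probability of a set $S$.

Take $u=x/r$, or any unit vector if $r=0$. If $r\le\bar r$, and $\bar r$ and $\eta_{\max}$ are small, (8) shows that every client in a maximizing set satisfies $\langle u,x-\eta g_c\rangle\ge r+b\eta$. Their convex combination does too. If $r>\bar r$, then $r'\ge\bar r-G\eta\ge b\eta$.

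For (d), suppose first that $r\ge K_0\eta$. Equations (8) and (9) give
$$\mathbb E(w'-w)=-\eta\frac{EN}{BC}\nabla F(w)+O(\eta^2/r).$$
Expand the square and use Assumption 2, with $\mu_0=\mu EN/(BC)$. If $r<K_0\eta$, both squared distances are $O(\eta^2)$. ∎

Write $h=\eta/r$ and $\mathcal D=r\,d/dr$. For $r\ge K_0\eta$ and a $C^3$ function $\varphi$, parts (a) and (b) give
$$\mathbb E\varphi(r')-\varphi(r)=\frac{h^2}{2}\big(\mathcal D^2\varphi-(2+2a)\mathcal D\varphi\big)(r)+O\big(\|\varphi\|_r(h^3+\eta)\big),\tag{10}$$
where $\|\varphi\|_r=\max_{i=1,2,3}r^i\sup_{[r/2,3r/2]}|\varphi^{(i)}|$.

**Lemma 4.2 (Escape under arbitrary learning rates).** *There is $c_1\in(0,1]$, and for each $R'\ge1$ there is $c_2>0$, with the following property. Consider $n$ consecutive rounds, relabeled $0,\dots,n-1$, with $\sum\eta_t\le1$ and with $V=\sum\eta_t^2$ below a sufficiently small constant. From any starting model,*
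$$\mathbb P\Big(\max_{t\le n}r_t\ge R'\sqrt V\ \text{ or }\ r_n\ge c_1\sqrt V\Big)\ge c_2n^{-\alpha}.$$

*Proof.* Define
$$\chi=2\alpha-a>0,\quad \kappa=\tfrac12\min\{\chi,1\},\quad \nu=1+\kappa,\quad \omega=\min\{\chi/4,b^2,1\}.$$
For $v\ge0$, let $j_v(r)=(r^2+v)^{-\nu}$.

*Step 1: a change of measure.* For $r\ge K_0\eta$, put $Z=\mathbb E(r'/r)^\gamma$. Let $\widehat{\mathbb E}$ be expectation over one round with density $(r'/r)^\gamma/Z$. We claim that there are constants $K_1$ and $K_2\ge K_0$ such that, for $r\ge K_2\eta$ and all $v\ge0$,
$$\log Z\ge\gamma(\alpha-a)h^2-K_1(h^3+\eta),\qquad
\widehat{\mathbb E}j_v(r')\le e^{K_1\eta}j_{v+\omega\eta^2}(r).\tag{11}$$

Equation (10) gives $Z=1+\gamma(\alpha-a)h^2+O(h^3+\eta)$. For large $K_2$ and small $V$, this implies $Z\in[1/2,2]$ and the first inequality.

For the second, fix $r$ and take $\varphi(\tilde r)=\tilde r^\gamma(j_v(\tilde r)-j_v(r))$. With $y=r^2/(r^2+v)$, differentiation gives $\|\varphi\|_r=O(yr^\gamma j_v(r))$, uniformly in $v$, and
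$$\big(\mathcal D^2\varphi-(2+2a)\mathcal D\varphi\big)(r)
=4\nu yr^\gamma j_v(r)\big[(\nu+1)y-\gamma+a\big].$$
The bracket is at most $\kappa-\chi\le-\chi/2$. Apply (10), enlarge $K_2$ to absorb the $h^3$ term, and divide by $Zr^\gamma$. This yields
$$\widehat{\mathbb E}j_v(r')\le j_v(r)\Big(1-\frac{\nu\chi\eta^2}{4(r^2+v)}+O(\eta)\Big).$$
By convexity, $j_{v+\omega\eta^2}(r)\ge j_v(r)(1-\nu\omega\eta^2/(r^2+v))$. Also $j_{v+\omega\eta^2}(r)\ge j_v(r)/4$. Since $\omega\le\chi/4$, the second inequality follows.

*Step 2: a potential.* Let $\tau_t=\sum_{i<t}\eta_i^2$ and $\Pi_t=\exp(K_1\sum_{i=t}^{n-1}\eta_i)\in[1,e^{K_1}]$. Define
$$J_t(r)=\Pi_t\left[\sum_{i=t}^{n-1}\Big(\frac{\eta_i^2}{r^2+\omega(\tau_{i+1}-\tau_t)}\Big)^{\nu}
+\Big(\frac{V}{r^2+\omega(V-\tau_t)}\Big)^{\nu}\right].$$
For constants $M,A$ chosen below, put
$$\psi(u)=(e^{-Mu}-e^{-MA})_+,\qquad f_t(r)=\frac{r^\gamma\psi(J_t(r))}{\Pi_t},\qquad f_t(0)=0.$$
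The function $\psi$ is convex and non-increasing. It satisfies $\psi(u-v)\ge e^{Mv}\psi(u)$ for $v\ge0$. We claim that
$$\mathbb Ef_{t+1}(r')\ge f_t(r)+c\,\eta_t^\gamma\,\psi(J_t(0)).\tag{12}$$

Let $\iota=(\eta^2/(r^2+\omega\eta^2))^\nu$ be the term $i=t$ in the bracket defining $J_t(r)$. Every other term is the corresponding term for $J_{t+1}(r)$, with $\omega\eta^2$ added to its denominator.

Suppose $r\ge K_2\eta$. By (11), $\widehat{\mathbb E}J_{t+1}(r')\le J_t(r)-\iota$. Jensen's inequality gives
$$\mathbb Ef_{t+1}(r')\ge Ze^{K_1\eta+M\iota}f_t(r).$$
Here $\iota\ge h^{2\nu}/4$ and $2\nu\le3$. For $M\ge4(K_1+1)$, (11) therefore implies
$$Ze^{K_1\eta+M\iota}\ge1+\gamma(\alpha-a)h^2+h^{2\nu}\ge1+ch^\gamma.$$
The last step uses $\gamma\ge2$ when $\alpha>a$, and $2\nu\le\gamma$ when $\alpha=a$.

Suppose instead that $r<K_2\eta$. Then $r\le\bar r$, since $V$ is small. With probability at least $q$ we have $r'\ge r+b\eta$, and on this event $J_{t+1}(r')\le J_t(r)-\iota$. Hence
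$$\mathbb Ef_{t+1}(r')\ge qe^{M\iota}(r^\gamma+b^\gamma\eta^\gamma)\psi(J_t(r))/\Pi_t.$$
Since $\iota\ge(K_2^2+\omega)^{-\nu}$, a large $M$ ensures $qe^{M\iota}\ge1$.

In both cases the gain is at least $c\eta^\gamma\psi(J_t(r))$. As $J_t(r)\le J_t(0)$, this proves (12).

*Step 3: the total gain.* For each $i$,
$$\sum_{t\le i}\frac{\eta_t^2}{(\tau_{i+1}-\tau_t)^\nu}
\le\eta_i^{-2\kappa}+\int_{\eta_i^2}^\infty u^{-\nu}\,du=(1+1/\kappa)\eta_i^{-2\kappa}.$$
When $\tau_t\le V/2$, the last term in the bracket defining $J_t(0)$ is at most $(2/\omega)^\nu$. Exchanging the order of summation now gives a constant $K$ such that
$$\sum_{t:\,\tau_t\le V/2}\eta_t^2J_t(0)\le KV.$$

Set $A=4K+1$. The rounds with $\tau_t\le V/2$ contribute at least $V/2$ to $\sum\eta_t^2$. Those among them with $J_t(0)>A-1$ contribute at most $V/4$. Hölder's inequality on the remaining rounds gives
$$\sum_t\eta_t^\gamma\psi(J_t(0))\ge\psi(A-1)(V/4)^{1+\alpha}n^{-\alpha}.\tag{13}$$

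*Step 4: stopping.* Let $\sigma$ be the first time that $r_t\ge R'\sqrt V$. If $\mathbb P(\sigma\le n)\ge1/2$, we are done. Otherwise, (12) and (13) give
$$\mathbb Ef_{\sigma\wedge n}(r_{\sigma\wedge n})\ge cV^{1+\alpha}n^{-\alpha}.$$
The variable inside the expectation is at most $(R'+G)^\gamma V^{1+\alpha}$. Since $J_n(r)=(V/r^2)^\nu$, it vanishes unless $\sigma\le n$ or $r_n\ge A^{-1/(2\nu)}\sqrt V$. Take $c_1=A^{-1/(2\nu)}$. ∎

**Lemma 4.3 (Persistence).** *There are $R\ge1$ and $c_3\in(0,1)$ such that, if $V_t\le1/T$ and $r_t\ge R\sqrt{V_t}$, then $r_T\ge c_3r_t$ with conditional probability at least $1/2$.*

*Proof.* The case $t=T$ is immediate. Otherwise, Cauchy–Schwarz gives $\sum_{i\ge t}\eta_i\le1$. By (10), there is $K>0$ such that
$$\mathbb E(1/r')\le e^{K(h^2+\eta)}/r\qquad(r\ge K_0\eta).$$
Set $c_3=e^{-2K}/2$ and $R=K_0/c_3$. Let $\sigma$ be the first $i\ge t$ with $r_i<c_3r_t$.

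Before $\sigma$, we have $r_i\ge K_0\eta_i$ and $(\eta_i/r_i)^2\le\eta_i^2/V_t$. Iterating gives $\mathbb E(1/r_{\sigma\wedge T})\le e^{2K}/r_t$. Markov's inequality then gives $\mathbb P(\sigma\le T)\le1/2$. ∎

For the next two lemmas assume $a>0$, so that $\gamma=2+2a$. Define
$$H(z)=\int_0^z u^{\gamma-1}e^{-u^2}du,\qquad \Psi(z)=\min\{z^\gamma,z^2\}.$$
Then $H=O(\Psi)$, and $\Psi(Kz)\le K^\gamma\Psi(z)$ for $K\ge1$.

**Lemma 4.4 (Confinement).** *There are $K_3,\Lambda\ge1$ and $\varepsilon_0\in(0,1)$ with the following property. Let $s,s'>0$ and $\varepsilon=\eta^2/s^2$ satisfy*
$$\Lambda\eta\le\varepsilon\le\varepsilon_0,\qquad \eta'\le\eta,\qquad s/s'\le1+\varepsilon/8.\tag{14}$$
*Put $z=(r+K_3\eta)/s$ and $z'=(r'+K_3\eta')/s'$. Then*
$$\mathbb EH(z')-H(z)\le-\tfrac12\varepsilon zH'(z)+O(\varepsilon^{1+a})+O(\varepsilon^{3/2})\mathbf 1_{\{z>1\}}.$$

*Proof.* Take $K_3\ge K_0$. If $r<K_3\eta$, then $z,z'=O(\sqrt\varepsilon)$ and the claim follows.

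Otherwise, put $\rho=r+K_3\eta\in[r,2r]$. Since $1/r\ge1/\rho+K_3\eta/\rho^2$, Lemma 4.1(b) gives
$$\frac{\mathbb EX}{s}\le-\frac{(\gamma-1)\varepsilon}{2z}
-\Big(\frac{(\gamma-1)K_3}{2}-O(1)\Big)\frac{\varepsilon^{3/2}}{z^2}+O(\eta z),$$
$$\frac{\mathbb EX^2}{s^2}=\varepsilon+O\big(\varepsilon^{3/2}(z^{-1}+z)\big).$$
The implied constants here do not depend on $K_3$ or $\Lambda$.

Expand $H(z+X/s)$ to second order. Since $H''=((\gamma-1)/z-2z)H'$, the leading terms sum to $-\varepsilon zH'(z)$. For large $\Lambda$, the term $O(\eta)zH'(z)$ is at most $\varepsilon zH'(z)/4$.

For $z\le1$, the other errors, including the Taylor remainder, are $O(\varepsilon^{3/2})H'(z)/z^2$. The negative term containing $K_3$ absorbs them when $K_3$ is large. For $z>1$ they are $O(\varepsilon^{3/2})$, because $H'$, $zH''$ and $H'''$ are bounded on $[1/2,\infty)$. Thus $y=z+X/s$ satisfies
$$\mathbb EH(y)\le H(z)-\tfrac34\varepsilon zH'(z)+O(\varepsilon^{3/2})\mathbf 1_{\{z>1\}}.$$

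Finally, $z'\le(1+\varepsilon/8)y$, so
$$H(z')-H(y)\le\frac\varepsilon8\max_{y\le u\le(1+\varepsilon/8)y}uH'(u).$$
On this interval, $|\log(u/z)|=O(\sqrt\varepsilon/z+\varepsilon)$, and $\sqrt\varepsilon/z\le1/K_3$. If $z\le1$, the maximum is at most $2zH'(z)$ for large $K_3$ and small $\varepsilon_0$. If $z>1$, it is $zH'(z)+O(\sqrt\varepsilon)$, because $uH'(u)$ is Lipschitz in $\log u$. Adding the two bounds proves the lemma. ∎

We use Chung's lemma [17] in the following form. If $u_t\ge0$ and
$$u_{t+1}\le\Big(1-\frac{p}{t+t_*}\Big)u_t+O\big((t+t_*)^{-1-p'}\big)\quad\text{with }p>p'>0,$$
then $u_t=O(t^{-p'})$.

**Lemma 4.5 (Initial phase).** *Choose $L$ sufficiently large, and then $t_*$ sufficiently large. Schedule (4) satisfies*
$$\mathbb E\Psi\big(\sqrt t\,(r_t+\eta_t)\big)=O(t^{-a}).$$

*Proof.* Take $L\ge\max\{4,1/\mu_0\}$ and $s_t^2=\eta_t/\Lambda$. Then $\varepsilon_t=\Lambda\eta_t$, and (14) holds for large $t_*$. Let $z_t$ be as in Lemma 4.4, and put $U_t=\|w^t-w^*\|^2/\eta_t$.

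Lemma 4.1 and the boundedness of $W$ give
$$\mathbb EU'-U\le-\mu_0\eta U+O(\eta),\qquad |U'-U|=O\big(\sqrt{\eta(U+1)}\big),$$
with constants independent of $L$. Also $z=\Theta(\sqrt U+\sqrt\eta)$.

Choose $U_-\ge2$ so large that $U\ge U_-/2$ implies both $z>1$ and $\mathbb EU'-U\le-\mu_0\eta U/2$. Let $g(U)=(U-U_-)_+^2$. For small $\eta$, we have $g(U')=g(U)=0$ whenever $U\le U_-/2$. For larger $U$,
$$\mathbb Eg(U')-g(U)\le-\mu_0\eta U(U-U_-)_++O(\eta U).$$
Hence there is $U_+\ge U_-$ such that this drift is at most $-\mu_0\eta U^2/2$ for $U>U_+$. For $U\le U_+$, it is at most $O(\eta)\mathbf 1_{\{z>1\}}$.

Put $\Phi=H(z)+\vartheta g(U)$ for a small constant $\vartheta>0$, and consider two regions.

- If $U\le U_+$, then $z$ is bounded and $zH'(z)\ge cH(z)$. For small $\eta$, Lemma 4.4 bounds the drift of $H$ by $-c\eta H(z)+O(\eta^{1+a})$. In this region $g(U)=O(H(z))$, and the drift of $g$ is at most $O(\eta H(z))$. A small $\vartheta$ absorbs the latter.
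- If $U>U_+$, then $\Phi=O(U^2)$. For small $\eta$, the negative drift of $\vartheta g$ absorbs the $O(\eta^{3/2})$ term of Lemma 4.4.

In both regions,
$$\mathbb E\Phi'\le(1-c\eta)\Phi+O(\eta^{1+a}),$$
where $c$ does not depend on $L$. Choose $L>a/c$, and then choose $t_*$ so that all learning rates are small enough. Chung's lemma gives $\mathbb E\Phi_t=O(t^{-a})$. The claim follows from $\Psi(z_t)=O(\Phi_t)$ and $\sqrt t(r_t+\eta_t)=O(z_t)$. ∎

### 4.4 Main Result

**Theorem 4.1 (Critical dimension of FedLBW).** *Suppose Assumptions 1–4 hold and $\eta_{\max}$ is sufficiently small. Define $D$ and $a$ by (3). There is a constant $\lambda_0$ such that the following hold for all sufficiently large $T$, uniformly in $\lambda\ge\lambda_0$.*

*(i) If $d<D$, then*
$$\mathcal R_T=\Theta(T^{-1-a}),\qquad
\mathcal P_T(\lambda)=\Theta\Big(\min\Big\{1,\frac{\lambda^{1+a}}{T^a}\Big\}\Big).$$

*(ii) If $d>D$, then $\mathcal R_T=\Theta(1/T)$ and $\mathcal P_T(\lambda)=\Theta(1)$.*

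*(iii) If $d=D$, then $\mathcal R_T=O(1/T)$, and $\mathcal R_T=\Omega(T^{-1-\alpha})$ for every fixed $\alpha>0$.*

*Proof.* **Lower bounds.** Fix any schedule. With the constants of Lemmas 4.1–4.3, set
$$c_4=\tfrac12\min\{b^2,c_1^2\},\qquad Q=R^2/c_4\ge2,\qquad v=e^{-\lambda}/T,$$
where $\lambda\ge2\log Q$. Call a time $t\le T$ an *exit* if
$$V_t\le1/T\quad\text{and}\quad r_t^2\ge\max\{R^2V_t,\;c_4v\}.$$
Applying Lemma 4.3 at the first exit gives
$$\mathbb P(r_T^2\ge c_3^2c_4v)\ge\tfrac12\,\mathbb P(\text{an exit occurs}).\tag{15}$$

*Case 1: $V_0\le1/T$.* Since $r_0>0$ is fixed, time $0$ is an exit for large $T$.

*Case 2: some $t$ has $V_t\ge v$ and $V_{t+1}\le\min\{V_t/Q,1/T\}$.* Then $\eta_t^2\ge V_t/2$. By Lemma 4.1(c), with probability at least $q$ we have $r_{t+1}^2\ge c_4V_t$. This makes $t+1$ an exit.

*Case 3: neither case holds.* Let $t_0$ be the first time with $V_t\le1/T$. Let $t_{j+1}$ be the first time with $V_t\le V_{t_j}/Q$. Because Cases 1 and 2 fail, $V_{t_0}>1/(QT)$, and
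$$V_{t_j}\ge Qv\quad\Longrightarrow\quad V_{t_{j+1}}>V_{t_j}/Q^2.$$
Put $J=\lfloor\lambda/(2\log Q)\rfloor$. By induction, $V_{t_j}>Q^{-2j-1}/T\ge Qv$ for $0\le j<J$.

Consider the $l_j=t_{j+1}-t_j$ rounds starting at $t_j$. Their squared learning rates sum to a value in $[V_{t_j}/2,\,1/T]$, so their learning rates sum to at most $1$. Apply Lemma 4.2 with $R'=\sqrt2R$. With conditional probability at least $c_2l_j^{-\alpha}$, one of the following occurs:

- $r_t^2\ge R^2V_{t_j}$ for some $t\in[t_j,t_{j+1}]$;
- $r_{t_{j+1}}^2\ge c_4V_{t_j}$.

Either event gives an exit by time $t_{j+1}$. Since $\sum_jl_j\le T$, convexity gives
$$\mathbb P(\text{no exit})\le\exp\Big(-c_2\sum_{j<J}l_j^{-\alpha}\Big)\le\exp(-c_2J^{1+\alpha}T^{-\alpha}).$$

Combine the three cases with (15), and shift $\lambda$ by a constant. For large enough $\lambda_0$,
$$\mathcal P_T(\lambda)\ge c\min\{1,\lambda^{1+\alpha}T^{-\alpha}\}\qquad(\lambda\ge\lambda_0).$$
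Taking $\lambda=\lambda_0$ gives $\mathcal R_T=\Omega(T^{-1-\alpha})$. This proves all the lower bounds.

**Upper bound for $d\ge D$.** Use (4) with $L\ge1/\mu_0$ and $L/t_*\le\eta_{\max}$. Lemma 4.1(d) and Chung's lemma give $\mathcal R_T=O(1/T)$.

**Upper bounds for $d<D$.** Run the schedule of Lemma 4.5 until $T_1$, so that $\eta_{T_1}=\Theta(1/T)$. For $T_1\le t\le T$, we will choose decreasing scales $s_t=\eta_t/\sqrt{\varepsilon_t}$ satisfying (14).

Define $z_t$ as in Lemma 4.4, and let $\sigma$ be the first $t\ge T_1$ with $z_t>1$. Stopping the inequality of that lemma at $\sigma$ gives
$$\mathbb P(\sigma\le t)=O\Big(\mathbb E\Psi(z_{T_1})+\sum_{i=T_1}^{t-1}\varepsilon_i^{1+a}\Big).\tag{16}$$

*Failure probability.* We may assume $\lambda^{1+a}\le T^a$, since otherwise the claim is trivial. Use (5) with $\varepsilon_t=16\lambda/T$. Condition (14) holds for large $\lambda_0$ and $T$.

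Since $s_{T_1}^2=\Theta(1/(\lambda T))$, Lemma 4.5 gives $\mathbb E\Psi(z_{T_1})=O(\lambda^{1+a}T^{-a})$. By (16),
$$\mathbb P(\sigma\le T)=O(\lambda^{1+a}T^{-a}).$$
On the complementary event,
$$r_T^2\le s_T^2\le e^{-\lambda}s_{T_1}^2=O\big(e^{-\lambda}/(\lambda T)\big).$$
For large $\lambda_0$, this implies $\|w^T-w^*\|^2\le e^{-\lambda}/T$.

*Expected error.* Use (6), and put $p_t=T-t+n_*$ and $\varepsilon_t=A_*/p_t$, where $A_*=\max\{8(2a+1),2\Lambda L\}$. Condition (14) holds for large $n_*$ and $T$. Moreover,
$$s_t^2=\Theta(p_t^{2a+1}T^{-2a-2}),\qquad V_t\le A_*s_t^2,\qquad \mathbb E\Psi(z_{T_1})=O(T^{-a}).$$

By Lemma 4.1(d), the expectation of $r_T^2$ given the history at time $t$ is $O(r_t^2+V_t)$. On $\{\sigma=T_1\}$, this is $O(s_{T_1}^2\Psi(z_{T_1}))$, which contributes $O(T^{-1-a})$. On $\{\sigma=t>T_1\}$, we have $r_t\le s_{t-1}+G\eta_{t-1}=O(s_t)$. On $\{\sigma>T\}$, we have $r_T^2\le s_T^2=O(T^{-2a-2})$. Therefore
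$$\mathbb Er_T^2=O\Big(T^{-1-a}+\sum_{t=T_1}^T\mathbb P(\sigma=t)s_t^2\Big).$$
Since $s_t$ decreases, summation by parts and (16) bound the sum by
$$O\Big(T^{-a}s_{T_1}^2+\sum_{t=T_1}^{T-1}\varepsilon_t^{1+a}s_t^2\Big)
=O\Big(T^{-1-a}+T^{-2a-2}\sum_{t=T_1}^{T-1}p_t^a\Big)=O(T^{-1-a}).$$
This completes the proof. ∎

**Corollary 4.1 (Accuracy at fixed confidence).** *Under the hypotheses of Theorem 4.1, fix a sufficiently small $\delta>0$. The best squared error that a schedule can guarantee with probability $1-\delta$ is*
$$\exp\Big(-\Theta\big(T^{\frac{D-d}{D-d+2}}\big)\Big)\quad\text{if }d<D,\qquad\qquad \Theta(1/T)\quad\text{if }d>D.$$

*Proof.* For $d<D$, apply part (i) with $\lambda$ equal to $T^{a/(1+a)}$ for the lower bound, and to a small multiple of it for the upper bound. For $d>D$, use part (ii) and Markov's inequality. ∎

**Corollary 4.2 (Comparison with FedAvg).** *Under Assumptions 1–3, every $C^2$ proxy that is positive on $W$ gives $\mathcal R_T=\Theta(1/T)$. This includes uniform averaging, which is FedAvg when the dataset sizes are equal. For $m>1$ and an exact proxy, weights proportional to $\mathcal L^{-p}$ improve the exponent of $\mathcal R_T$ if and only if*
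$$p>\frac{d\,(1-m/C)}{4(m-1)}.$$

*Proof.* Apply the theorem with $k=0$ and with $k=2p$. Uniform averaging corresponds to a constant proxy. ∎

**Remark 4.1 (Nearly exact proxies).** For the upper bounds, a quadratic proxy need only be exact down to the scale of the last learning rate. Fix $P\succ0$ and let
$$\mathcal L(w)=(w-\hat w)^\top P(w-\hat w)+\zeta^2,\qquad \|\hat w-w^*\|+|\zeta|\le\min_t\eta_t.$$
For $r\ge K_0\eta$, with $K_0$ large, the derivative bounds in (2) still hold, and $\langle x,\nabla\ell\rangle=2+O(\eta/r)$. The extra error in $\mathbb EX$ is $O(\eta^3/r^2)$, which Lemma 4.1 already allows. The later proofs use the proxy only through that lemma, so the upper bounds hold with $k=2$.

## 5. Results and Discussion

The values in this section are computed from Theorem 4.1 and Corollary 4.1.

### 5.1 An Example on Both Sides of the Threshold

Take $C=100$ clients with ten participants per round, as in [1], and give them equal dataset sizes. Let the centers $y_c$ be the $100$ points
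$$\pm(1,i,\dots,i^{d-1}),\qquad i=1,\dots,50.$$
Every sample at client $c$ has loss $\frac12\|w-y_c\|^2$. Then $w^*=0$, and $\mathcal L(w)=\|w\|^2$ is an exact proxy.

A nonzero polynomial of degree below $d$ has at most $d-1$ roots. Every open half-space through the origin therefore contains at least $51-d$ centers. For $w^0\ne0$, all four assumptions hold when $d\le41$, and $D=40$.

**Table 1.** Optimal squared error for the example.

| Dimension $d$ | FedAvg, in expectation | FedLBW, in expectation | FedLBW, at fixed high confidence |
|---|---|---|---|
| 10 | $\Theta(T^{-1})$ | $\Theta(T^{-16})$ | $\exp(-\Theta(T^{15/16}))$ |
| 36 | $\Theta(T^{-1})$ | $\Theta(T^{-3})$ | $\exp(-\Theta(T^{2/3}))$ |
| 39 | $\Theta(T^{-1})$ | $\Theta(T^{-3/2})$ | $\exp(-\Theta(T^{1/3}))$ |
| 41 | $\Theta(T^{-1})$ | $\Theta(T^{-1})$ | $\Theta(T^{-1})$ |

### 5.2 Impact of Client Dropouts

Let each selected client drop out independently, and repeat any round with no survivors. Table 2 uses the dropout probabilities studied in [1].

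**Table 2.** Effect of dropouts on the example. Non-integer values are rounded.

| Dropout probability | Harmonic mean $m$ | Critical dimension $D$ | Decay exponent of $\mathcal R_T$ at $d=20$ |
|---|---|---|---|
| 0 | 10 | 40 | 11 |
| 0.1 | 8.89 | 34.6 | 8.31 |
| 0.2 | 7.77 | 29.4 | 5.68 |
| 0.5 | 4.36 | 14.1 | 1 |

**Interpretation.** Dropouts change only the constant in the optimal rate of plain averaging, but they can change the exponent for FedLBW. For $15\le d\le39$, a dropout probability of one half reduces its best high-confidence rate from stretched exponential to $1/T$.

## 6. Conclusions and Future Scope

Under Assumptions 1–4, the critical dimension $D$ determines how far predetermined learning rates can improve the last iterate of FedLBW. Below $D$, inverse-loss weighting reaches stretched-exponential accuracy, and no schedule improves the stretching exponent. Above $D$, even an exact proxy leaves the rate at $1/T$.

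Two questions remain open. At $d=D$, our bounds on the expected error differ by a factor $T^{o(1)}$. It is also unclear whether an effective dimension replaces $d$ when the client gradients span only a small subspace, as they do for models with more parameters than clients.

## References

[1] M. Kundroo, T. Singh, T. Kim, FedLBW: A loss-based weighting strategy for federated learning on non-IID data in wireless networks, arXiv:2608.07007 (2026).

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas, Communication-efficient learning of deep networks from decentralized data, AISTATS (2017).

[3] J. M. Bates, C. W. J. Granger, The combination of forecasts, Operational Research Quarterly 20 (1969).

[4] Z. Li, T. Lin, X. Shang, C. Wu, Revisiting weighted aggregation in federated learning with neural networks, ICML (2023), arXiv:2302.10911.

[5] N. Tupitsa, S. Horváth, M. Takáč, E. Gorbunov, Federated learning can find friends that are advantageous, arXiv:2402.05050 (2024).

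[6] I. Kuruzov, D. Vishovan, K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov, Asking the crowd the right question: Bias-cancelling weights for federated learning, arXiv:2610.04671 (2026).

[7] P. H. Nguyen, L. M. Nguyen, M. van Dijk, Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD, NeurIPS (2019), arXiv:1810.04723.

[8] P. Jain, D. Nagaraj, P. Netrapalli, Making the last iterate of SGD information theoretically optimal, COLT (2019), arXiv:1904.12443.

[9] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh, SCAFFOLD: Stochastic controlled averaging for federated learning, ICML (2020).

[10] A. Auger, N. Hansen, Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains, SIAM Journal on Optimization 26 (2016), arXiv:1310.7697.

[11] R. Lande, Natural selection and random genetic drift in phenotypic evolution, Evolution 30 (1976).

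[12] T. Mori, L. Ziyin, K. Liu, M. Ueda, Power-law escape rate of SGD, ICML (2022), arXiv:2105.09557.

[13] J. Lamperti, Criteria for the recurrence or transience of stochastic process. I, Journal of Mathematical Analysis and Applications 1 (1960).

[14] O. Hryniv, M. V. Menshikov, A. R. Wade, Excursions and path functionals for stochastic processes with asymptotically zero drifts, arXiv:1208.0620 (2012).

[15] D. Denisov, D. Korshunov, V. Wachtel, Tail behaviour of stationary distribution for Markov chains with asymptotically zero drift, arXiv:1208.3066 (2012).

[16] E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press (1970).

[17] K. L. Chung, On a stochastic approximation method, Annals of Mathematical Statistics 25 (1954).
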